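# Separating kernels in linear viscoelasticity: a rigidity theorem for cantilevers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask which specimens allow the deviatoric and the hydrostatic kernel of an isotropic viscoelastic material to be excited separately. We consider three-dimensional Lipschitz bodies that are clamped to a plane wall, meet it transversally, and are free elsewhere. The moduli and kernels are constant in space, while the density may vary and is Lipschitz near the wall. If the clamped face is bounded by circles, we also require the surface and the density to be smooth near one of them. We prove that the deviatoric and hydrostatic operators have a joint eigenfunction if and only if the body and its density are rotationally symmetric, and that all joint eigenfunctions are torsional. Consequently, for separable loads and kernels of positive type, the displacement conjugate to the load, recorded for all times, determines either kernel once the other is known. The only exception is torsion of a rotationally symmetric body, which does not see the hydrostatic kernel.

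## 1. Introduction

An isotropic viscoelastic solid remembers changes of shape and changes of volume through two different kernels. To measure them, one would like to have experiments that involve one kernel at a time.

Kaltenbacher, Khristenko, Nikolić, Rajendran, and Wohlmuth [9] recover both kernels numerically by bending and pulling a clamped rectangular beam. Their uniqueness argument [9, Section 5] assumes that one can excite two eigenfunctions, each of which reduces the system to a scalar equation with a single kernel. They call this setting idealized and expect it to hold at least approximately.

In this work, we determine when such a reduction holds exactly. Our specimens are Lipschitz bodies clamped transversally to a plane wall, with a density that is Lipschitz near the wall. Smoothness is assumed only when the clamped face is bounded by circles, and then only near one of them. Theorem 3.1 shows that a purely hydrostatic mode never exists, and that a single volume-preserving mode, at any frequency, forces the body and its density to be rotationally symmetric. In particular, the beam of [9] has neither kind of mode. Theorem 5.1 turns this into a uniqueness result for arbitrary separable loads observed for all times. On a solid of revolution, it shows that one torsional and any one non-torsional experiment determine both kernels.

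For earlier work on kernel identification in three dimensions, we refer to [8] and the references in [9]. That solids of revolution have volume-preserving torsional modes is classical; our contribution is the converse. The closest work comes from thermoelasticity, where Dafermos [1] identified divergence-free modes as the obstruction to decay. For fully clamped bodies these modes are absent for generic shapes, and in the plane their existence is Schiffer's overdetermined problem; see the discussion in [10]. Symmetry fails in that problem: nonradial annular domains were constructed in [4], and counterexamples to Schiffer's conjecture itself have recently been announced; see [5]. A different overdetermined problem for free elastic bodies, that of Jones modes, is studied in [3]. We are not aware of an earlier classification for partly clamped bodies.

The paper is structured as follows. Section 2 introduces the model. In Section 3, we derive ordinary differential equations along the level curves of the free surface and deduce that the clamped face is bounded by circles. Section 4 passes from one such circle to the whole body, using a Carleman estimate proved in the appendix. Section 5 treats the inverse problem.

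## 2. Modeling and problem setup

We write points as $(x,z)\in\mathbb R^2\times\mathbb R$ and call the $z$-direction vertical. Let $\Omega\subset\{z>0\}$ be a bounded, connected Lipschitz domain. It is clamped on $\Gamma_{\rm D}=D\times\{0\}$, where $D$ is a nonempty bounded Lipschitz open set, and we put $\Gamma_{\rm N}=\partial\Omega\cap\{z>0\}$.

### 2.1. The viscoelastic wave model

Let $\varepsilon(\mathbf u)$ be the symmetric gradient and $\varepsilon_d(\mathbf u)$ its trace-free part. As in [9, Section 6], the stress is
$$
\boldsymbol\sigma=2\mu\,\varepsilon_d(\mathbf u)+K\,\mathbb I\operatorname{div}\mathbf u+k_\varepsilon*\varepsilon_d(\mathbf u_t)+k_{\operatorname{tr}\varepsilon}*\mathbb I\operatorname{div}\mathbf u_t ,
$$
with constants $\mu,K>0$ and kernels that depend only on time. The body starts from rest and obeys
$$
\rho\mathbf u_{tt}-\operatorname{div}\boldsymbol\sigma=\ell(t)\mathbf f\ \text{ in }\Omega,\qquad \mathbf u=0\ \text{ on }\Gamma_{\rm D},\qquad \boldsymbol\sigma n=\ell(t)\mathbf h\ \text{ on }\Gamma_{\rm N}. \tag{2.1}
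$$

**Assumptions on the body and the density.** Throughout, $\rho\in L^\infty(\Omega)$, $\rho\ge\underline\rho>0$, and the following conditions hold.

* **(A1)** For some $z_0>0$ there is a bi-Lipschitz map $(x,z)\mapsto(\Phi(x,z),z)$ from $\overline D\times[0,z_0]$ onto $\overline\Omega\cap\{z\le z_0\}$, with $\Phi(x,0)=x$. The density is Lipschitz on this set.
* **(A2)** If every component of $\partial D$ is a circle, then near at least one of them $\Gamma_{\rm N}$ is a graph $r=R(\theta,z)$ in cylindrical coordinates about its axis, and $R$ and $\rho$ are $C^\infty$ there, up to the boundary.

Condition (A1) is our meaning of transversality. Condition (A2) is void unless all components of $\partial D$ are circles.

### 2.2. The joint eigenvalue problem

Let $\boldsymbol H^1_{\rm D}$ be the space of fields in $H^1(\Omega)^3$ that vanish on $\Gamma_{\rm D}$, and let $(\cdot,\cdot)$ be the $L^2(\Omega)$ product. We call a real field $\mathbf u\in\boldsymbol H^1_{\rm D}\setminus\{0\}$ a *joint eigenfunction* if there are numbers $\lambda_1,\lambda_2$ such that
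$$
(\varepsilon_d(\mathbf u),\varepsilon_d(\mathbf v))=\lambda_1(\rho\mathbf u,\mathbf v),\qquad(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v)=\lambda_2(\rho\mathbf u,\mathbf v) \tag{2.2}
$$
for all $\mathbf v\in\boldsymbol H^1_{\rm D}$. The load $\mathbf f=\rho\mathbf u$, $\mathbf h=0$ then produces the motion $c(t)\mathbf u$, where
$$
c_{tt}+(2\mu\lambda_1+K\lambda_2)c+(\lambda_1k_\varepsilon+\lambda_2k_{\operatorname{tr}\varepsilon})*c_t=\ell .
$$
The reduction in [9] corresponds to one joint eigenfunction with $\lambda_2=0$ and one with $\lambda_1=0$. Those with $\lambda_2=0$ are exactly the divergence-free modes of the elastic body.

**Remark 2.1.** Under other boundary conditions, bodies without rotational symmetry can have such modes. Take $\rho=1$ and write $(w_1,w_2)^\perp=(-w_2,w_1)$. The completely free cube $(0,\pi)^3$ has Lamé's mode $((\nabla\psi)^\perp,0)$ with $\psi=\cos x_1\cos x_2$.

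By [4, Theorem 1.1], there are also nonradial planar domains $D$ carrying a nonconstant Laplace eigenfunction $\psi$ with $\nabla\psi=0$ on $\partial D$. Then $\sin z\,((\nabla\psi)^\perp,0)$ is a divergence-free mode of $D\times(0,\pi/2)$, clamped on the bottom and the side and free on top. Thus a flat clamped face alone does not force symmetry. Our proof uses the edge along which it meets the free surface.

### 2.3. Notation and auxiliary results

We write $a\lesssim b$ for $a\le Cb$. We freely use the inequalities of Korn and Poincaré, and local elliptic regularity for the Dirichlet and traction problems. We also need the following form of unique continuation; see [6, Theorem 17.2.6] and [2].

**(UC)** *Let $O\subset\mathbb R^3$ be open and connected, and let $f\in H^2_{\rm loc}(O)$ satisfy $|\Delta f|\lesssim|f|$. If $f$ vanishes on a set of positive measure, then $f=0$.*

We call $(\Omega,\rho)$ *rotationally symmetric* if $\Omega$ and, almost everywhere, $\rho$ are invariant under the rotations about a vertical axis. Fields of the form $f(r,z)e_\theta$ are then called *torsional*. They are divergence-free. The projection onto torsional fields is
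$$
\mathcal P\mathbf v=\int_{O(2)}\det(T)\,T^{-1}\mathbf v(T\,\cdot)\,{\rm d}T ,
$$
where $O(2)$ acts on $x$ and ${\rm d}T$ is its normalized Haar measure. It is bounded on $\boldsymbol H^1_{\rm D}$ and symmetric with respect to the three bilinear forms in (2.2).

## 3. Analysis of the joint eigenvalue problem

**Theorem 3.1.** *Let (A1) and (A2) hold. A joint eigenfunction exists if and only if $(\Omega,\rho)$ is rotationally symmetric. In that case, the joint eigenfunctions are exactly the torsional modes of the elastic body, and they all have $\lambda_2=0$.*

If $(\Omega,\rho)$ is rotationally symmetric, the eigenfunctions of $(\varepsilon(\cdot),\varepsilon(\cdot))$ relative to $(\rho\,\cdot,\cdot)$ on the range of $\mathcal P$ solve (2.2) with $\lambda_2=0$. The converse occupies this section and the next, in which $\mathbf u$ is a fixed joint eigenfunction.

**Lemma 3.1.** *We have $\lambda_2=0$, $\lambda_1>0$, $\operatorname{div}\mathbf u=0$, and $u_3=0$. With $\varrho=\lambda_1\rho$,*
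$$
(\varepsilon(\mathbf u),\varepsilon(\mathbf v))=(\varrho\mathbf u,\mathbf v)\quad\text{for all }\mathbf v\in\boldsymbol H^1_{\rm D},\qquad \Delta\mathbf u+2\varrho\mathbf u=0. \tag{3.1}
$$
*Moreover, $\mathbf u$ does not vanish identically on any nonempty open part of $\Gamma_{\rm N}$.*

*Proof.* Put $P=\operatorname{div}\mathbf u$. By (2.2), $\nabla P=-\lambda_2\rho\mathbf u$, and $\Delta\mathbf u$ is a constant multiple of $\rho\mathbf u$. In particular, $\mathbf u$ is $C^1$ up to $\Gamma_{\rm D}$, and $P\in W^{1,6}(\Omega)\subset C(\overline\Omega)$.

The second equation in (2.2) gives $P=0$ on $\Gamma_{\rm N}$. Since $\nabla P=0$ on $\Gamma_{\rm D}$, the function $P$ is constant on each component of $\Gamma_{\rm D}$, and by continuity these constants vanish. Hence $u_3=0$ and $\partial_zu_3=P=0$ on $\Gamma_{\rm D}$. Extending $u_3$ by zero across $\Gamma_{\rm D}$ and applying (UC), we obtain $u_3=0$ in $\Omega$.

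Now $P\in H^1_0(\Omega)$ and $\partial_zP=0$, so $P=0$ and $\lambda_2=0$. Korn's inequality gives $\lambda_1>0$, and (3.1) follows.

If $\mathbf u$ vanished on an open part of $\Gamma_{\rm N}$, its zero extension across that part would be divergence-free and would satisfy (3.1) locally. Then (UC) would give $\mathbf u=0$. ∎

We may therefore write $\mathbf u=(w^\perp,0)$, where the planar field $w$ has zero horizontal curl. Take a sufficiently short arc of $\partial D$ with a bi-Lipschitz parametrization $x(\xi)$, $0\le\xi\le1$, and set
$$
X(\xi,z)=\Phi(x(\xi),z),\qquad Q=(0,1)\times(0,z_1).
$$
The height $z_1>0$ may be decreased whenever needed. Through the map $(X,z)$, we regard traces on $\Gamma_{\rm N}$ as functions on $Q$. Let $m(z)=\|w(\cdot,z)\|_{L^2(0,1)}$.

**Lemma 3.2.** *There are $\phi\in H^1(Q)$ and $\Lambda\in L^2(Q)$ such that*
$$
{\rm d}\phi=w\cdot{\rm d}X,\qquad w_\xi=\Lambda X_\xi,\qquad\Lambda_\xi=-\varrho\,w\cdot X_\xi . \tag{3.2}
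$$
*Furthermore,*
$$
|w|+|\Lambda|\lesssim m(z)\quad\text{a.e. in }Q,\qquad\lim_{t\to0}\frac1t\int_0^tm^2\,{\rm d}z=0. \tag{3.3}
$$

*Proof.* *The stream function.* Let $D'\subset D$ be a bi-Lipschitz square that has the arc as one side, and let $U$ be the image of $D'\times(0,z_1)$ under the map in (A1). The horizontal slices of $U$ are uniformly bi-Lipschitz squares and contain a common disc. Fix a test function $\zeta(x)$ on this disc with integral one. Define $\psi$ and $G$ in $U$ by
$$
\nabla_x\psi=w,\qquad\int\psi(x,z)\zeta(x)\,{\rm d}x=0,\qquad G=-\tfrac12\Delta\psi .
$$
Then $\nabla_xG=\varrho w$ and $\int G\zeta\,{\rm d}x=\frac12\int w\cdot\nabla\zeta\,{\rm d}x$. Since $\varrho w\in H^1(U)$, Poincaré's inequality on the slices shows that $\psi,\psi_z,G,G_z\in L^2(U)$. Together with $\psi_{zz}=-2G-\operatorname{div}_xw$, this gives $\psi\in H^2(U)$ and $G\in H^1(U)$.

*The traction condition.* From $\mathbf u=(-\partial_2\psi,\partial_1\psi,0)$, we find that the rows of $2\varepsilon(\mathbf u)$ are
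$$
2\nabla z\times\nabla w_i+2G\,\nabla z\times\nabla x_i+\nabla\psi_z\times\nabla x_i\quad(i=1,2),\qquad\nabla z\times\nabla\psi_z .
$$
Their normal traces on $\Gamma_{\rm N}$ vanish by (3.1).

If $f\in H^1(U)$ and $g$ is a coordinate function, the flux of $\nabla f\times\nabla g$ is, up to orientation, the distribution $(fg_z)_\xi-(fg_\xi)_z$ on $Q$. For smooth $f$ this is the chain rule. The general case follows by local translation and mollification, as do the chain rules for the traces of $\psi$ and $G$ used below.

The third row shows that the trace $\chi$ of $\psi_z$ depends on $z$ only. The first two rows give
$$
2w_\xi+2GX_\xi+(\chi X_\xi)_z-(\chi X_z)_\xi=0. \tag{3.4}
$$
Choose $\eta\in C_c^\infty(0,1)$ such that the Lipschitz vector $A(z)=\int_0^1X_\xi\eta\,{\rm d}\xi$ does not vanish on $[0,z_1]$. Tested with $\eta$, the last two terms in (3.4) become $(\chi A)_z-\chi A_z=\chi_zA$. Hence $\chi_z\in L^2(0,z_1)$, and (3.2) holds with
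$$
\Lambda=-G-\tfrac12\chi_z,\qquad\phi=\psi-\int_0^z\chi .
$$

*The bounds.* By (3.2), the oscillation of $\Lambda(\cdot,z)$ is $O(m)$. Thus $\Lambda(0,z)A(z)=-\int_0^1w\eta_\xi\,{\rm d}\xi+O(m)=O(m)$. This bounds $\Lambda$, then $w_\xi$, and then $w$.

Finally, $w=0$ on $\Gamma_{\rm D}$. The scaled trace inequality on squares of side $t$ transverse to the edge gives
$$
\frac1t\int_0^tm^2\,{\rm d}z\lesssim\int_{U\cap\{z<t\}}|\nabla w|^2\to0 .\qquad∎
$$

Equations (3.2) determine $(w,\Lambda)$ on each level curve from three numbers. We now show that, unless the edge is round or straight, these numbers satisfy a linear differential inequality in $z$.

**Proposition 3.1.** *Every component of $\partial D$ is a circle.*

*Proof.* Let $\mathcal O$ be the class of $f\in H^1(Q)$ with $f(0,\cdot)=0$ and $|\nabla f|\lesssim m(z)$. If $f\in\mathcal O$ and $g$ is Lipschitz, then
$$
gf,\qquad\int_0^\xi fg_\xi,\qquad\int_0^\xi gf_\xi
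$$
belong to $\mathcal O$. This is clear for the first. For the second it follows from
$$
\partial_z\int_0^\xi fg_\xi=fg_z+\int_0^\xi(f_zg_\xi-f_\xi g_z)
$$
by smooth approximation of $g$. The third is the difference of the first two.

Denote values at $\xi=0$ by the subscript $0$, and put
$$
Z=X-X_0,\qquad c=w_0\cdot Z+\tfrac12\Lambda_0|Z|^2 .
$$
By (3.2) and (3.3), $\phi-\phi_0\in\mathcal O$. Hence the following functions belong to $\mathcal O$ in turn:
$$
\begin{aligned}
\Lambda-\Lambda_0&=-\int_0^\xi\varrho\,(\phi-\phi_0)_\xi,\\
w-w_0-\Lambda_0Z&=\int_0^\xi(\Lambda-\Lambda_0)X_\xi,\\
\phi-\phi_0-c&=\int_0^\xi(w-w_0-\Lambda_0Z)\cdot X_\xi .
\end{aligned}
$$
Therefore $c\in\mathcal O$.

Suppose that the arc lies on no circle and no line. Then $Z_1,Z_2,|Z|^2$ are linearly independent functions of $\xi$ at $z=0$. We can thus choose $\xi_1,\xi_2,\xi_3$ so that the linear map $(w_0,\Lambda_0)\mapsto\mathbf c(z)=(c(\xi_j,z))_{j=1}^3$ is uniformly invertible for small $z$. The last two equations of (3.2), together with (3.3), yield
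$$
m\lesssim|w_0|+|\Lambda_0|\lesssim|\mathbf c|\lesssim m .
$$
Since $c\in\mathcal O$, the vector $\mathbf c$ is absolutely continuous and $|\mathbf c_z|\lesssim m\lesssim|\mathbf c|$. By (3.3), $\mathbf c(0)=0$. Gronwall's inequality gives $m=0$ for small $z$, contrary to Lemma 3.1.

Hence every short arc of $\partial D$ lies on a circle or a line. Overlapping arcs lie on the same one, and the components of $\partial D$ are closed curves. ∎

## 4. The case of a circular edge

By Proposition 3.1, assumption (A2) applies. We center its circle $\gamma_0=\{r=r_0,\ z=0\}$ at the origin and denote by $S$ the surface $r=R(\theta,z)$, $0<z<z_1$. Near $\gamma_0$, the field $\mathbf u$ is smooth up to $S$ and $\Gamma_{\rm D}$, except possibly on $\gamma_0$ itself.

### 4.1. Evolution of the level curves

Let $\gamma_z$ be the level curve of $S$ at height $z$. Denote by $\nu$ its horizontal unit normal pointing away from the axis, by $\tau=\nu^\perp$ its tangent, and by $\kappa>0$ its curvature. A prime is the arclength derivative, and $\oint$ is the arclength integral over $\gamma_z$.

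We reparametrize $S$ so that $X_z=V\nu$, and write a dot for the $z$-derivative in this parametrization. Then
$$
\nu'=\kappa\tau,\quad\tau'=-\kappa\nu,\quad\dot\tau=V'\nu,\quad\dot\nu=-V'\tau,\quad(\dot f)'=(f')^{\boldsymbol\cdot}+\kappa Vf' . \tag{4.1}
$$
From now on $m(z)=\|w\|_{L^2(\gamma_z)}$. Covering $\gamma_0$ by finitely many arcs, we see that (3.3) still holds.

Write $w=a\tau+b\nu$, so that $\mathbf u=b\tau-a\nu$ on $S$. By (3.2), $w'=\Lambda\tau$ and
$$
a'=\Lambda-\kappa b,\qquad b'=\kappa a,\qquad\Lambda'=-\varrho a. \tag{4.2}
$$
Since $w\cdot{\rm d}X$ is closed, $\dot w\cdot\tau=w'\cdot V\nu=0$. We can therefore define $\Sigma$ by $\dot w=(\Sigma+V\Lambda)\nu$. Taking components, and applying the last rule of (4.1) to $w$, we obtain
$$
\dot a=V'b,\qquad\dot b=\Sigma+V\Lambda-V'a,\qquad\dot\Lambda=\kappa\Sigma,\qquad\Sigma'=\varrho Va. \tag{4.3}
$$
The same rule applied to $\Lambda$ gives the compatibility condition
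$$
\kappa'\Sigma+\varrho V'b=-(\dot\varrho+2\varrho\kappa V)\,a. \tag{4.4}
$$

**Lemma 4.1.** *The function $R_\theta$ vanishes to infinite order at $z=0$.*

*Proof.* Otherwise $R_\theta=z^jh(\theta)+O(z^{j+1})$ for some $j\ge1$ and some $h\neq0$ of mean zero. We have
$$
\kappa=\frac{R^2+2R_\theta^2-RR_{\theta\theta}}{(R^2+R_\theta^2)^{3/2}},\qquad V=\frac{RR_z}{(R^2+R_\theta^2)^{1/2}},
$$
and therefore
$$
\kappa'=-r_0^{-3}z^j(h_{\theta\theta}+h)+O(z^{j+1}),\qquad V'=jr_0^{-1}z^{j-1}h+O(z^j).
$$

Set $I(z)=\int_0^zm$. By (3.3), $m$ tends to zero along some sequence of heights tending to zero. Integrating $\dot a=V'b$ from these heights gives $|a|\lesssim z^{j-1}I$.

Let $b_0(z)$ and $\Sigma_0(z)$ be the values of $b$ and $\Sigma$ along one fixed parameter line. By (4.2) and (4.3), both $b-b_0$ and $\Sigma-\Sigma_0$ are $O(z^{j-1}I)$. For any smooth function $g=h+O(z)$ on $S$, equation (4.4) then yields
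$$
\alpha\Sigma_0+\beta b_0=O(z^{j-1}I),\qquad\alpha=\oint\kappa'g,\qquad\beta=\oint\varrho V'g\gtrsim z^{j-1}. \tag{4.5}
$$

Suppose first that $h=e\cdot(\cos\theta,\sin\theta)$ for a constant vector $e$, and take $g=e\cdot X/r_0$. Since $\oint\kappa'X=-\oint\nu'=0$, we have $\alpha=0$. Thus $|b_0|\lesssim I$.

In the remaining case take $g=h$. Wirtinger's inequality is now strict, so
$$
\alpha=r_0^{-2}z^j\int_0^{2\pi}(h_\theta^2-h^2)\,{\rm d}\theta+O(z^{j+1})\gtrsim z^j .
$$
By (4.3) and (4.5),
$$
\dot b_0+\frac\beta\alpha\,b_0=O\Big(m+\frac Iz\Big).
$$
The coefficient $\beta/\alpha$ is positive, so $\frac{\rm d}{{\rm d}z}|b_0|\le C(m+I/z)$.

Since $m\lesssim|b_0|+I$, both cases lead to
$$
m(z)\lesssim\int_0^z\Big(m(t)+\frac{I(t)}t\Big)\,{\rm d}t .
$$
The right-hand side is finite because $I(t)\lesssim t^{1/2}$. Thus $m$ is bounded, and $\sup_{(0,z)}m\lesssim z\sup_{(0,z)}m$. It follows that $m=0$ for small $z$, contrary to Lemma 3.1. ∎

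### 4.2. The radial displacement

Let $p=x_1u_1+x_2u_2$. By Lemma 3.1,
$$
\Delta p+2\varrho p=0\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma_{\rm D}. \tag{4.6}
$$
The vector $\mathbf N=(\nu,-V)$ is normal to $S$. We put
$$
q=\mathbf N\cdot\nabla p,\qquad J(z)=\oint\frac{q^2}{2\kappa}.
$$

**Lemma 4.2.** *For every $N\in\mathbb N$,*
$$
\int_{S\cap\{z<t\}}(p^2+q^2)\,{\rm d}S=O(t^N)\qquad\text{as }t\to0. \tag{4.7}
$$
*Moreover, uniformly for small $z$,*
$$
\oint q^2+\Big|\oint q\dot p-\dot J\Big|\lesssim\oint p^2 . \tag{4.8}
$$

*Proof.* *Identities on $S$.* The traction condition says that $\mathbf e\cdot\partial_{\mathbf N}\mathbf u=-\mathbf N\cdot\partial_{\mathbf e}\mathbf u$ for every vector $\mathbf e$. We know that $\mathbf u'=-\Lambda\nu$ and that $\dot{\mathbf u}$ is parallel to $\tau$. Taking $\mathbf e=\tau$, $(V\nu,1)$, and $\mathbf N$, we find $\partial_{\mathbf N}\mathbf u=\Lambda\tau$.

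Put $E=X\cdot\tau$ and $H=X\cdot\nu=r_0+O(z)$. Then
$$
E'=1-\kappa H,\qquad H'=\kappa E,\qquad\dot E=V'H,\qquad\dot H=V-V'E .
$$
Using (4.2) and (4.3), we compute
$$
p=bE-aH,\qquad q=\Lambda E-a,\qquad p'=b-\Lambda H, \tag{4.9}
$$
$$
Hq=p-Ep',\qquad Hp''+(\kappa+\varrho H)p=E\,(\kappa p'+\varrho Hb), \tag{4.10}
$$
$$
\dot p=\Sigma E+Vq,\qquad\dot q=\kappa\Sigma E-V'p' . \tag{4.11}
$$
By Lemma 4.1, $E$ and $V'$ are $O(z^N)$ for every $N$, and hence so is $a=\int_0^zV'b$. Now (4.7) follows from (4.9) and (3.3).

*Control of the tangential derivative.* We claim that
$$
\oint|E|\,(p')^2\lesssim\oint p^2 . \tag{4.12}
$$
Fix $z$. Both sides are quadratic in $(a,b,\Lambda)$, so we may assume $m(z)=1$. By (4.2), each arclength derivative of $p$ is then bounded uniformly in $z$. With $\eta=\|p\|_{L^2(\gamma_z)}$, interpolation gives
$$
\|p\|_{C^2(\gamma_z)}\lesssim\|p\|_{H^3(\gamma_z)}\lesssim\eta^{2/3}\|p\|_{H^9(\gamma_z)}^{1/3}\lesssim\eta^{2/3}.
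$$
If $\eta$ exceeds a fixed small constant, (4.12) is clear. Otherwise $a=(bE-p)/H$ is small, and so is $b'=\kappa a$. The normalization then forces $|b|\gtrsim1$ on $\gamma_z$. The second identity in (4.10) gives $|E|\lesssim\eta^{2/3}$, and thus $|E|(p')^2\lesssim\eta^2$. This proves (4.12).

The bound on $\oint q^2$ follows from (4.12) and the first identity in (4.10). Finally, eliminating $\Sigma$ from (4.11), we obtain
$$
q\dot p=\frac{(q^2)^{\boldsymbol\cdot}}{2\kappa}+Vq^2+\frac{V'}{\kappa H}\Big(\frac12(p^2)'-E\,(p')^2\Big).
$$
We integrate over $\gamma_z$, integrate the term containing $(p^2)'$ by parts, and use (4.12). This gives (4.8). ∎

Lemma A.2 in the appendix deduces from (4.6)–(4.8) that $p=0$ in $\Omega$. We can now finish the proof of the main result.

*Proof of Theorem 3.1.* Since $p=u_3=\operatorname{div}\mathbf u=0$, we have $\mathbf u=g\,re_\theta$ away from the axis, where $g\in H^2_{\rm loc}$ and $g_\theta=0$. Consequently,
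$$
2\varepsilon(\mathbf u)=r(\nabla g\otimes e_\theta+e_\theta\otimes\nabla g),\qquad\Delta g+\frac2rg_r+2\varrho g=0. \tag{4.13}
$$
By (UC), $g\ne0$ almost everywhere. Since $\Delta g=0$ almost everywhere on $\{\nabla g=0\}$, equation (4.13) shows that also $\nabla g\neq0$ almost everywhere in $\Omega$.

Test (3.1) with $\eta e_r$ and $\eta e_3$, where $\eta\in C_c^\infty(\{r>0,\ z>0\})$. This gives
$$
\int_\Omega g_r\eta_\theta=\int_\Omega g_z\eta_\theta=0 .
$$
Hence the zero extensions of $g_r$ and $g_z$ to the half-space are independent of $\theta$. Up to a null set, $\Omega$ is the set on which they do not both vanish. Being a Lipschitz domain, $\Omega$ is therefore invariant under rotations.

It follows that $g=g(r,z)$, so $\mathbf u$ is torsional. By (4.13), $\varrho$ is independent of $\theta$ as well. ∎

**Corollary 4.1.** *Let (A1) and (A2) hold, and suppose that $(\Omega,\rho)$ is not rotationally symmetric. Then no mode of the elastic body is shared by two different Poisson ratios, and every eigenfrequency increases strictly with $K$.*

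*Proof.* A mode shared by two non-proportional pairs $(\mu,K)$ solves (2.2), which is excluded.

Suppose that the $j$th eigenvalue is the same for $K<K'$. Choose $\mathbf v\ne0$ in the span of the first $j$ modes for $K'$ and $\rho$-orthogonal to the first $j-1$ modes for $K$. Both Rayleigh quotients of $\mathbf v$ then equal that eigenvalue. Hence $\mathbf v$ is a divergence-free mode, which is again excluded. ∎

## 5. Determination of the kernels from additional observations

We return to (2.1). A real kernel $k$ is *admissible* if $e^{-st}k\in L^1(0,\infty)$ for all $s>0$ and its Laplace transform satisfies $\Re\widehat k(s)\ge0$ for $\Re s>0$. This class of kernels of positive type contains the fractional kernels of [9] and all sums of decaying exponentials with positive weights.

We assume that $\ell\ne0$ and $e^{-st}\ell\in L^1(0,\infty)$ for all $s>0$. We collect $\mathbf f$ and $\mathbf h$ in a real functional $F\in(\boldsymbol H^1_{\rm D})^*$. Set
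$$
B_s(\mathbf u,\mathbf v)=s^2(\rho\mathbf u,\mathbf v)+(2\mu+s\widehat{k_\varepsilon})(\varepsilon_d(\mathbf u),\varepsilon_d(\mathbf v))+(K+s\widehat{k_{\operatorname{tr}\varepsilon}})(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v).
$$
For admissible kernels and $\Re s>0$, Korn's inequality gives
$$
\Re\big(s^{-1}B_s(\mathbf v,\overline{\mathbf v})\big)\gtrsim\Re(s^{-1})\|\mathbf v\|_{H^1}^2 .
$$
Thus $B_s(\mathbf U,\cdot)=F$ has a unique solution $\mathbf U(s)$, which is holomorphic and satisfies $\|\mathbf U(s)\|_{H^1}\lesssim|s|/\Re s$. The solution of (2.1) is the causal distribution with Laplace transform $\widehat\ell\,\mathbf U$.

We observe $y(t)=\langle F,\mathbf u(t)\rangle$ on the whole time axis. For a uniform traction on the end face of a beam, this is a multiple of the mean tip displacement in the direction of the load. We call the experiment *torsional* if $(\Omega,\rho)$ is rotationally symmetric and $F\circ\mathcal P=F$.

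**Theorem 5.1.** *Let (A1) and (A2) hold, and let $\Omega,\rho,\mu,K,\ell$, and $F\neq0$ be given. The following statements hold in the class of admissible kernels.*

1. *The observation $y$ and $k_{\operatorname{tr}\varepsilon}$ determine $k_\varepsilon$.*
2. *If the experiment is torsional, then $\mathbf u$ does not depend on $k_{\operatorname{tr}\varepsilon}$, and $y$ alone determines $k_\varepsilon$.*
3. *If the experiment is not torsional, then $y$ and $k_\varepsilon$ determine $k_{\operatorname{tr}\varepsilon}$.*

*In particular, on a rotationally symmetric body, one torsional and any one non-torsional experiment determine both kernels.*

*Proof.* Suppose that two pairs of kernels differ in exactly one entry and produce the same $y$. We mark the second pair with a tilde. After exchanging the pairs if necessary, there is an interval of real $s>0$ on which $\widehat\ell\neq0$ and the differing kernel has the strictly larger transform in the second pair. On this interval, the usual monotonicity identity (cf. [7]) reads
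$$
0=\langle F,\mathbf U-\widetilde{\mathbf U}\rangle=B_s(\mathbf U-\widetilde{\mathbf U},\mathbf U-\widetilde{\mathbf U})+(\widetilde B_s-B_s)(\widetilde{\mathbf U},\widetilde{\mathbf U}).
$$
Both terms are nonnegative. Hence $\mathbf U=\widetilde{\mathbf U}$, and $\varepsilon_d(\mathbf U)=0$ or $\operatorname{div}\mathbf U=0$, according to which kernel differs.

*The deviatoric kernel.* If $\varepsilon_d(\mathbf U)=0$, then $\mathbf U$ is a conformal Killing field in three dimensions, and so a polynomial of degree at most two. It vanishes on $\{z=0\}$, where its gradient therefore has the form $\mathbf c\otimes e_3$. The symmetric part of such a matrix is a multiple of $\mathbb I$ only if $\mathbf c=0$. Thus $\mathbf U$ is $z^2$ times a constant vector, and the same observation shows that this vector is zero. This contradicts $F\ne0$ and proves statement 1.

*The hydrostatic kernel.* Suppose that $\operatorname{div}\mathbf U=0$ on the interval, and put $\zeta=s^2/(2\mu+s\widehat{k_\varepsilon})$. Then $\mathbf W=(2\mu+s\widehat{k_\varepsilon})\mathbf U$ solves
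$$
(\varepsilon(\mathbf W),\varepsilon(\mathbf v))+\zeta(\rho\mathbf W,\mathbf v)=\langle F,\mathbf v\rangle\qquad\text{for all }\mathbf v\in\boldsymbol H^1_{\rm D}. \tag{5.1}
$$
The solution of (5.1) is the $H^1$-valued meromorphic function
$$
\mathbf W(\zeta)=\sum_j\frac{\mathbf F_j}{\zeta+\zeta_j}.
$$
Here $\zeta_j$ are the distinct eigenvalues of $(\varepsilon(\cdot),\varepsilon(\cdot))$ relative to $(\rho\,\cdot,\cdot)$, and $\mathbf F_j$ is the component of $F$ in the $j$th eigenspace.

The function $\zeta(s)$ is analytic and tends to infinity with $s$, so it is not constant on our interval. Therefore $\operatorname{div}\mathbf W(\zeta)$ vanishes identically, and so do its residues $\operatorname{div}\mathbf F_j$. Every nonzero $\mathbf F_j$ is thus a joint eigenfunction, and there is at least one.

By Theorem 3.1, $(\Omega,\rho)$ is rotationally symmetric and $\mathcal P\mathbf W=\mathbf W$. Now (5.1) gives $F\circ\mathcal P=F$, so the experiment is torsional. This proves statement 3.

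Finally, in a torsional experiment $\mathcal P\mathbf U$ solves the same problem as $\mathbf U$. Hence $\mathbf U$ is divergence-free and does not depend on $k_{\operatorname{tr}\varepsilon}$. Statement 2 then follows from statement 1. ∎

**Remark 5.1** (On the scope of the results). Our theorems concern exact separation. They do not exclude the approximate separation expected in [9], and they give no stability estimate. We do not know whether the smoothness in (A2) can be dropped.

## Appendix A. Unique continuation from the clamped edge

We keep the setting of Section 4. In each meridian half-plane, let $(\delta,\vartheta)$ be polar coordinates centered on $\gamma_0$, with $\vartheta=0$ on $\Gamma_{\rm D}$ and $z=\delta\sin\vartheta$. Near $\gamma_0$,
$$
\Omega=\{0<\vartheta<\Theta(\delta,\theta)\},
$$
where $\Theta$ is smooth up to $\delta=0$. By Lemma 4.1, $\Theta(0,\theta)$ is a constant $\Theta_0\in(0,\pi)$.

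**Lemma A.1.** *For every $N$, we have $\int_{\Omega\cap\{t<\delta<2t\}}(p^2+|\nabla p|^2)=O(t^N)$ as $t\to0$.*

*Proof.* Extend $p$ by zero to $\{z>0\}$, and then as an odd function of $z$. Let $B_t$ be the ball of radius $t$ about a point of $\gamma_0$, and put $M(t)=\|p\|_{L^2(B_t)}$.

For $g\in C_c^\infty(B_t)$, apply Green's formula in $\Omega$ to $p$ and $g(x,z)-g(x,-z)$. The latter function is $O(\delta)$, so the edge contributes nothing. By (4.6), (4.7), and the trace theorem,
$$
\Big|\int_{B_t}p\,\Delta g\Big|\le\big(Ct^2M(t)+C_Nt^N\big)\|\Delta g\|_{L^2}.
$$
Consequently, the orthogonal projection $h$ of $p$ onto the harmonic functions in $L^2(B_t)$ satisfies
$$
\|p-h\|_{L^2(B_t)}\le Ct^2M(t)+C_Nt^N .
$$

Since $\Theta_0<\pi$, the extended function $p$ vanishes on a ball of radius comparable to $t$ whose center is at distance $t/10$ from that of $B_t$. Applying the three-ball inequality to $h$ about this point, followed by Young's inequality, we obtain for every $\epsilon>0$
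$$
M(t/4)\le(\epsilon+C_\epsilon t^2)M(t)+C_{\epsilon,N}t^N .
$$
Taking $\epsilon=4^{-N-1}$ and iterating gives $M(t)=O(t^N)$, uniformly along $\gamma_0$. As $N$ is arbitrary, a covering of $\gamma_0$ yields the bound on $p^2$. The bound on $\nabla p$ follows from Caccioppoli's inequality, whose boundary term is controlled by (4.7). ∎

The next proof uses the standard devices of a convexified logarithmic weight and the Rellich identity; cf. [6, Section 17.2] for interior Carleman estimates. The boundary term is handled by (4.8).

**Lemma A.2.** *We have $p=0$ in $\Omega$.*

*Proof.* *The weight.* Choose $d=\delta+\delta^2f(\delta,\vartheta,\theta)$, with $f$ smooth up to $\delta=0$, such that
$$
d=z/\sin\Theta_0\ \text{ on }S,\qquad\partial_nd=0\ \text{ on }S\cup\Gamma_{\rm D}.
$$
Such an $f$ exists. The first condition prescribes smooth values of $f$ on $\vartheta=\Theta$. On that surface, the second reads $f_\vartheta=\Theta_\delta d_\delta+r^{-2}\Theta_\theta d_\theta$ and prescribes a smooth transversal derivative. Near $\vartheta=0$ we take $f=0$.

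Put
$$
\varphi=\sqrt d-\log d,\qquad W=|\nabla\varphi|^2,\qquad Y=-\nabla\varphi/W .
$$
The field $Y$ is tangent to $S\cup\Gamma_{\rm D}$, and $W$ is comparable to $\delta^{-2}$. The $j$th derivatives of $\varphi-(\sqrt\delta-\log\delta)$ are $O(\delta^{1-j})$. In the frame $(e_\delta,e_\vartheta,e_\theta)$, we therefore have $\sqrt W\,Y=e_\delta+O(\delta)$ and
$$
\Delta\varphi=\tfrac14\delta^{-3/2}+O(\delta^{-1}),\qquad\nabla Y=\operatorname{diag}\big(1+\tfrac34\sqrt\delta,\ 1+\tfrac12\sqrt\delta,\ 0\big)+O(\delta).
$$
Write $Yv=Y\cdot\nabla v$. On $\{d<d_0\}$, with $d_0$ small, it follows that
$$
\mathcal Q(v):=(\operatorname{div}Y)|\nabla v|^2-2(\nabla Y\,\nabla v)\cdot\nabla v\ \ge\ \tfrac18\sqrt\delta\,|\nabla v|^2-W(Yv)^2 . \tag{A.1}
$$

*The weighted estimate.* Let $\zeta=\zeta(d)$ be a standard cutoff that equals one on $[2t,d_0/2]$ and is supported in $[t,d_0]$. For $L\ge1$, put $\omega=\zeta e^{L\varphi}$ and $v=\omega p$. Then
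$$
e^{L\varphi}\Delta(\zeta p)=\Delta v+L^2Wv+2LW\,Yv-L(\Delta\varphi)v .
$$
We multiply by $2Yv$ and integrate over $\Omega$. Since $\operatorname{div}(WY)=-\Delta\varphi$ and $Yv=0$ on $\Gamma_{\rm D}$, the right-hand side becomes
$$
\int_\Omega\Big(\mathcal Q(v)+L^2(\Delta\varphi)v^2+4LW(Yv)^2-2L(\Delta\varphi)v\,Yv\Big)+2\int_S\partial_nv\,Yv\,{\rm d}S .
$$
Using (A.1), Young's inequality, and $0<2\Delta\varphi\le W$, we obtain
$$
\mathcal E:=\int_\Omega\sqrt\delta\,\Big(|\nabla v|^2+\frac{L^2v^2}{\delta^2}\Big)\lesssim\int_\Omega\delta^2e^{2L\varphi}|\Delta(\zeta p)|^2+\Big|\int_S\partial_nv\,Yv\,{\rm d}S\Big| , \tag{A.2}
$$
with a constant independent of $L$, $t$, and small $d_0$.

*The boundary term.* On $S$, the function $\omega$ depends on $z$ only, and $\partial_n\omega=0$. The field $Y$ is orthogonal to the level curves, so $Yv=\beta(z)\dot v$ with $\beta=z/(1-\frac12\sqrt d)$. Hence
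$$
\int_S\partial_nv\,Yv\,{\rm d}S=\pm\int\beta\,\Big(\omega\dot\omega\oint qp+\omega^2\oint q\dot p\Big)\,{\rm d}z .
$$
We insert (4.8) and integrate the term containing $\dot J$ by parts. Since $\beta\lesssim z$, $|\dot\beta|\lesssim1$, and $0\le J\lesssim\oint p^2$,
$$
\begin{aligned}
\Big|\int_S\partial_nv\,Yv\,{\rm d}S\Big|&\lesssim\int(\omega^2+z|\omega\dot\omega|)\oint p^2\,{\rm d}z\\
&\lesssim L\int_Sv^2\,{\rm d}S+\int_Sz|\dot\zeta|\,e^{2L\varphi}p^2\,{\rm d}S .
\end{aligned}
$$
On the other hand, integrating $\partial_\vartheta(v^2)$ from $\Gamma_{\rm D}$ to $S$ gives
$$
L\int_S\delta^{-1/2}v^2\,{\rm d}S\lesssim\mathcal E .
$$
For $d_0$ small, independently of $L$ and $t$, the term $L\int_Sv^2\,{\rm d}S$ can thus be absorbed into the left-hand side of (A.2). So can the contribution of $\zeta\Delta p=-2\varrho\zeta p$.

*Conclusion.* All remaining terms contain a derivative of $\zeta$. For fixed $L$, those supported in $\{t\le d\le2t\}$ tend to zero as $t\to0$, by Lemma A.1 and (4.7). The others are supported in $\{d_0/2\le d\le d_0\}$. Since $\varphi$ decreases strictly with $d$, we arrive at
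$$
\int_{\Omega\cap\{d<d_0/4\}}p^2\le C\,e^{-2L(\varphi(d_0/4)-\varphi(d_0/2))},
$$
with $C$ independent of $L$. Letting $L\to\infty$ shows that $p=0$ near $\gamma_0$. By (UC), $p=0$ in $\Omega$. ∎
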